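# An almost fully polynomial approximation scheme for single machine scheduling with one non-renewable resource and a fixed number of supply dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider makespan minimization on a single machine when the jobs consume one raw material, supplied at $q$ dates. Györgyi and Kis reduced the case $q=2$ to the knapsack problem, which gives a fast FPTAS, and asked about $q=3$. For every fixed $q$ we give a deterministic $(1+\varepsilon)$-approximation algorithm with running time $O(n\log n)+(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$. The earlier bounds known to us for $q\ge3$ are exponential in $1/\varepsilon$. The constant in our exponent is nearly quadratic in $q$, and a reduction from constraint satisfaction shows that quadratic growth is necessary if the Exponential Time Hypothesis holds. Whether there is an FPTAS for $q=3$ remains open.

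*Keywords:* Approximation schemes, scheduling problems, non-renewable resources, knapsack problems

## 1. Introduction

This paper is about the time needed to find nearly optimal schedules for jobs that consume a raw material. If the material arrives in two shipments, one only has to choose the jobs served from the first, and this is a knapsack problem. Györgyi and Kis [8] turned this into an approximation preserving reduction, and obtained a fast fully polynomial time approximation scheme (FPTAS). They also proved that with two materials there is no FPTAS unless $\mathcal P=\mathcal{NP}$. They left open the case of one material and three or more shipments.

With more shipments one has to choose a nested sequence of knapsack solutions. The usual dynamic program then breaks down, because a partial solution may save material for one date and waste it for another. We show that few partial solutions have to be kept nevertheless.

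### 1.1. Resource scheduling problems

An instance of the *Material consumption problem* $MCP^1_q$ has one machine and a set $\mathcal J$ of $n$ non-preemptive jobs. Job $j$ has a processing time (or *length*) $p_j\in\mathbb Z_+$ and a requirement $a_j\in\mathbb Z_+$. Quantities $b_1,\dots,b_q\in\mathbb Z_+$ of the material arrive at the integer dates $0=u_1<\dots<u_q$. A job removes its requirement from the stock when it starts, and the stock may never be negative. We minimize the makespan. We write $C^*_{\max}$ for the optimum and $P=\sum_jp_j$.

In the *Delivery tardiness problem* $DTP^1_q$, job $j$ produces $a_j$ units when it completes, and $b_\ell$ units are due at date $u_\ell$, where $0\le u_1<\dots<u_q$. Shipment $\ell$ is complete once the total production reaches $b_1+\dots+b_\ell$. Let $T_{\max}$ be the largest tardiness of a shipment. As in [8], the objective is the shifted tardiness $T_{\max}+u_q-u_1$.

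**Assumption 1.** In both problems $q\ge2$ and $\sum_\ell b_\ell=\sum_ja_j$. In $MCP^1_q$ also $b_q>0$.

The balance condition is the one used in [8]. For $MCP^1_q$ the assumption loses nothing: we can remove any surplus from the latest supplies and delete trailing empty ones, and the case of at most one supply is trivial.

### 1.2. Results

We prove the following; Table 1 compares the results with earlier ones.

(i) For $0<\varepsilon\le1/2$, a $(1+\varepsilon)$-approximate solution of $MCP^1_q$, or of $DTP^1_q$ with the shifted objective, can be found deterministically in time
$$O(n\log n)+(1/\varepsilon)^{O(q^2\log(q\log(1/\varepsilon)))}$$
(Theorem 3 and Corollary 1). This is our main result.

(ii) For $P\ge2$, $MCP^1_q$ can be solved exactly in time $O(n)+P^{O(q^2\log(q\log P))}$, however large the requirements are (Theorem 2).

(iii) The method used in [8] to exclude an FPTAS for two materials is an FPTAS-reduction from the two-dimensional knapsack problem. For fixed $q$ there is no such reduction to $MCP^1_q$, unless $\mathcal{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$ (Corollary 2).

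(iv) For fixed $q\ge3$, any system of $\lfloor q/3\rfloor^2$ constraints given by truth tables reduces to $MCP^1_q$, with $P$ bounded by a polynomial whose degree does not depend on $q$ (Theorem 4). If the Exponential Time Hypothesis (ETH) holds, then a scheme with running time $O((|I|/\varepsilon)^\alpha)$ on instances $I$ must have $\alpha=\Omega(q^2)$ (Corollary 3).

| $MCP^1_q$, fixed $q\ge3$ | Earlier | This paper |
|---|---|---|
| Dependence on $\varepsilon$ | exponential in $1/\varepsilon$ [7] | $(1/\varepsilon)^{O(\log\log(1/\varepsilon))}$ |
| Exact solution | polynomial if all data are unary [7] | $O(n)+P^{O(\log\log P)}$ for arbitrary requirements |
| Exponent of an FPTAS, assuming ETH | $\Omega(q)$, from [1] and [2] | $\Omega(q^2)$ |

*Table 1: Bounds for one material and at least three supply dates.*

Our scheme is not an FPTAS, because of the factor $\log\log(1/\varepsilon)$ in the exponent. So the question of [8] is not fully settled.

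Section 2 reviews the literature and Section 3 collects the tools. Section 4 proves the counting theorem behind the algorithms of Section 5. Section 6 contains the reduction, and Section 7 concludes.

Logarithms are to base 2. Running times count arithmetic operations on numbers of polynomial length. For a set $X$ of jobs we write $p(X)=\sum_{j\in X}p_j$, and likewise for other job data.

## 2. Previous work

Scheduling with non-renewable resources goes back to Carlier and Rinnooy Kan [3]. For one machine and one material, Györgyi and Kis [7] gave an FPTAS for $q=2$, and a pseudo-polynomial algorithm and a PTAS for fixed $q$. Their paper [8], the closest to ours, speeds up the FPTAS and relates consumption to delivery by reversing time. They later obtained a PTAS for fixed numbers of materials and supply dates, and proved APX-hardness for an unbounded number of materials [9]. For one material and arbitrary $q$, Györgyi [6] gave a PTAS on identical machines, and Jaykrishnan and Levin [12] gave an efficient PTAS on uniformly related machines. We know of no earlier scheme for $q\ge3$ whose time bound is subexponential in $1/\varepsilon$.

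Bentert et al. [1] reduced unary bin packing with $q$ bins to $MCP^1_q$. Together with the bin packing bound of Bringmann, Dürr and Węgrzycki [2], this forces an exponent linear in $q$ under ETH. As in [2], our reduction lets disjoint groups of bins (here, periods) share a digit position. The additional factor of $q$ comes from the requirements.

Our algorithm uses several known ideas. Extending a list of undominated solutions one item at a time is the method of Nemhauser and Ullmann [16]. Exchanging two sets of equal size is a standard argument for knapsack problems, see e.g. [18]. The counting lemma in Section 3 is Natarajan's [15], in the form that Pajor [17] gave to the Sauer–Shelah lemma. The use of sunflowers to find disjoint sets with equal sums is due to Erdős and Sárközy [5]; see Jin [13] for a recent algorithmic application. The preprocessing in Section 5 follows the usual treatment of small and large knapsack items [14].

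## 3. Preliminaries

An *assignment* of a set of jobs gives each job $j$ a *period* $x_j\in\{1,\dots,q\}$. Let $S_\ell(x)=\{j:x_j\le\ell\}$, so that $S_0(x)=\emptyset$. The assignment is *feasible* if
$$a(S_\ell(x))\le b_1+\dots+b_\ell,\qquad \ell=1,\dots,q-1. \tag{1}$$
The *value* of an assignment of $\mathcal J$ is
$$C(x)=P+\max_{0\le\ell<q}\bigl(u_{\ell+1}-p(S_\ell(x))\bigr). \tag{2}$$

**Observation 1.** *$C^*_{\max}$ is the least value of a feasible assignment. A feasible assignment $x$ yields a schedule of makespan $C(x)$ in linear time. Moreover, $C^*_{\max}\ge\max\{P,u_q\}$.*

*Proof.* Given a schedule, let $x_j$ be the largest $\ell$ such that $j$ starts at or after $u_\ell$. For $\ell<q$, the jobs of $S_\ell(x)$ start before $u_{\ell+1}$, which gives (1). By Assumption 1 some job lies outside $S_\ell(x)$, and all such jobs start at or after $u_{\ell+1}$. So the makespan is at least $C(x)$.

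Conversely, run the periods in order, starting the jobs of period $\ell$ at $u_\ell$ or at the end of the preceding period, whichever is later. This schedule is feasible by (1) and ends at $C(x)$. The last claim follows from (2) with $\ell=0$ and $\ell=q-1$. □

Moving a job of length zero to period $q$ preserves (1) and (2). We place such jobs there and assume from now on that $p_j\ge1$.

To break ties, give job $j$ the *weight* $w_j=2^na_j+2^{j-1}$. Distinct sets have distinct weights, and $w(X)>w(Y)$ implies $a(X)\ge a(Y)$.

An assignment is *stable* if there are no periods $k<\ell$, a set $X$ of jobs in period $k$, and a set $Y$ of jobs in period $\ell$, such that
$$p(X)=p(Y)\quad\text{and}\quad w(X)>w(Y). \tag{3}$$
Stability does not depend on the supplies. The restriction of a stable assignment to a subset of the jobs is stable.

**Lemma 1.** *For every feasible assignment there is a feasible stable assignment with the same total length in each period.*

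*Proof.* If (3) holds, swap $X$ and $Y$. The total lengths do not change, and no left-hand side of (1) increases. The sum $\sum_jx_jw_j$ strictly increases, so only finitely many swaps are possible. □

A *pattern* is a set $I$ of jobs together with a two-element set $e_j$ of periods for each $j\in I$. A family $H$ of assignments *shatters* the pattern if every choice of periods $y_j\in e_j$, $j\in I$, is the restriction of a member of $H$. The *dimension* of $H$ is the largest $|I|$ in a shattered pattern.

**Lemma 2** (cf. [15, 17]). *A family $H$ of assignments of one set of jobs shatters at least $|H|$ patterns.*

*Proof.* We use induction on the number of jobs. With no jobs, a nonempty $H$ has one member and shatters the empty pattern.

Otherwise fix a job $j$, and let $H'$ be the family of restrictions to the other jobs. For a pair $e$ of periods, let $H_e$ consist of the members of $H'$ that extend to members of $H$ with both values $x_j\in e$. Since $i\le1+\binom i2$ for all $i\ge1$, we have $|H|\le|H'|+\sum_e|H_e|$.

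Every pattern shattered by $H'$ is shattered by $H$. So is every pattern shattered by $H_e$, after adding $j$ with $e_j=e$. All these patterns are distinct. □

Distinct sets form a *sunflower* if any two of them have the same intersection. Removing this intersection leaves the *petals*, which are pairwise disjoint. If there are at least two sets and they have equal size, the petals are nonempty.

**Lemma 3** (Erdős and Rado [4]). *Let $R\ge2$. Every family of more than $i!\,(R-1)^i$ sets of size $i$ contains a sunflower with $R$ petals.*

## 4. The number of stable assignments

In this section $P$ may be any integer upper bound on the total length. Until the proof of Theorem 1 we assume $2\le q\le P$. Put
$$L=\lceil\log(P+1)\rceil,\qquad \Lambda=qL.$$
Then $n,q\le P<2^L$. The *distance* between two assignments is the number of jobs on which they differ.

We count the stable assignments within a given distance of a fixed assignment. The main step shows that squaring a large enough distance multiplies the count by at most $2^{8q^2L}$. We begin with a bound in which the number of jobs does not appear.

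**Lemma 4.** *Let $s,d\ge1$ be integers and let $c$ be an assignment of $U\subseteq\mathcal J$. Let $H$ be a family of stable assignments of $U$, of dimension at most $d$, all within distance $s$ of $c$. Then*
$$|H|\le2^{2q^2L}(2qds)^d.$$

*Proof.* Fix periods $k\ne\ell$ and integers $i,t\ge0$. Let $\mathcal F$ be the family of sets $X$ with $|X|=i$ and $p(X)=t$ that lie in period $k$ under $c$, and in period $\ell$ under some member of $H$. We claim that $|\mathcal F|\le i!\,s^i$.

Otherwise $\mathcal F$ contains a sunflower with $s+1$ petals. The petals have equal lengths and distinct weights. Let $X$ be the heaviest petal if $\ell<k$, and the lightest if $\ell>k$. Some $x\in H$ places $X$ in period $\ell$. Since $x$ and $c$ differ on at most $s$ jobs, $x$ leaves some petal $Y$ entirely in period $k$. Then $X$ and $Y$ contradict the stability of $x$. This proves the claim.

Now take a shattered pattern, and choose $y_j\in e_j\setminus\{c_j\}$ for each $j\in I$. Each of the $q(q-1)$ sets
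$$X_{k\ell}=\{j\in I:c_j=k,\ y_j=\ell\},\qquad k\ne\ell,$$
belongs to a family of the above kind. Their sizes sum to at most $d$, so the sizes can be chosen in at most $2^{d+q^2}$ ways. Their lengths can be chosen in at most $2^{q^2L}$ ways. By the claim, there are then at most $(ds)^d$ choices for the sets themselves.

The sets determine $I$ and $y$. The second elements of the pairs $e_j$ can be chosen in at most $q^d$ ways. Multiplying these bounds and applying Lemma 2 finishes the proof. □

To bound the dimension, we consider exchanges in which a job may be used several times. Let $1\le\rho\le L$ be an integer. A *$\rho$-exchange* of an assignment $x$, between periods $k<\ell$, is a nonzero integer vector $\gamma$ indexed by the jobs such that

- $\gamma$ has at most $\lceil L/\rho\rceil+1$ nonzero entries, and $|\gamma_j|<2^\rho$ for all $j$;
- $x_j=k$ whenever $\gamma_j>0$, and $x_j=\ell$ whenever $\gamma_j<0$;
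- $p\cdot\gamma=0$ and $w\cdot\gamma\ge0$.

A stable assignment has no 1-exchange, because distinct sets have distinct weights.

**Lemma 5.** *If no member of $H$ has a $\rho$-exchange, then the dimension of $H$ is at most $\binom q2\lceil L/\rho\rceil\le q^2L/\rho$.*

*Proof.* Otherwise some shattered pattern has $\kappa=\lceil L/\rho\rceil+1$ jobs with the same pair of periods $k<\ell$. On these jobs there are $2^{\rho\kappa}\ge2^{L+\rho}$ vectors with entries in $\{0,\dots,2^\rho-1\}$. Their inner products with $p$ take at most $(2^\rho-1)P+1<2^{L+\rho}$ values.

So two of the vectors have a difference $\gamma\ne0$ with $p\cdot\gamma=0$. Changing its sign if necessary, we have $w\cdot\gamma\ge0$. Since the pattern is shattered, some member of $H$ puts the jobs with $\gamma_j>0$ in period $k$ and those with $\gamma_j<0$ in period $\ell$. This member has a $\rho$-exchange. □

There are at most $(n\binom q2+1)^d\le2^{3Ld}$ patterns with at most $d$ jobs. Hence Lemmas 2 and 5, with $\rho=1$, give a first estimate:
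$$\text{there are at most }2^{2\Lambda^2}\text{ stable assignments of }\mathcal J. \tag{4}$$

A stable assignment may have $\rho$-exchanges for $\rho>1$, since a job cannot really be moved twice. However, many disjoint ones can be combined into a true swap.

**Lemma 6.** *For every stable assignment $x$ and every $1\le\rho\le L$, there is a set $E(x)$ of at most $\Lambda^52^\rho$ jobs that meets the support of every $\rho$-exchange of $x$.*

*Proof.* For $\rho=1$ take $E(x)=\emptyset$. Let $\rho\ge2$, and put
$$R=2^\rho-1,\qquad g=2L^2,\qquad m=2g^2R=8L^4R.$$
We show that between two given periods $k<\ell$ there are no $m$ $\rho$-exchanges with pairwise disjoint supports. This suffices: take a maximal disjoint collection for each pair of periods, and let $E(x)$ be the union of all their supports. Its size is at most $\binom q2m(L+1)\le8q^2L^52^\rho\le\Lambda^52^\rho$.

Suppose there are $m$ such exchanges. Write each as $\gamma=\sum_{i=0}^{\rho-1}2^i\gamma^{(i)}$, where $\gamma^{(i)}_j$ is the $i$th binary digit of $|\gamma_j|$, taken with the sign of $\gamma_j$. For a set $G$ of these exchanges put $G^{(i)}=\sum_{\gamma\in G}\gamma^{(i)}$. Call the vector $(p\cdot G^{(i)})_{0\le i<\rho}$ the *signature* of $G$.

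The supports are disjoint, so there are at most $(2P+1)^\rho\le2^g$ signatures. The number of sets $G$ of size $g$ is
$$\binom mg\ge(2gR)^g>2^g\,g!\,(R-1)^g.$$
By Lemma 3, some $R$ sets with a common signature form a sunflower. Denote its petals by $G_t$, where $t$ runs over the residues modulo $R$. Signatures are additive, so the petals also have a common signature $(\pi_i)$. Since $p\cdot\gamma=0$ for every exchange, $\sum_i2^i\pi_i=0$.

As $R=\sum_{i<\rho}2^i$, there is a map $\varphi$ from the residues modulo $R$ to $\{0,\dots,\rho-1\}$ that takes each value $i$ exactly $2^i$ times. For each residue $r$ let
$$\Delta_r=\sum_tG_t^{(\varphi(t+r))}.$$
The entries of $\Delta_r$ are $0$ or $\pm1$. Its positive entries lie in period $k$ and its negative entries in period $\ell$. Also $p\cdot\Delta_r=\sum_i2^i\pi_i=0$. Stability and the distinctness of weights therefore give $w\cdot\Delta_r<0$ whenever $\Delta_r\ne0$. On the other hand,
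$$\sum_r\Delta_r=\sum_t\sum_i2^iG_t^{(i)}=\sum_t\sum_{\gamma\in G_t}\gamma.$$
This vector is nonzero and has a nonnegative inner product with $w$, a contradiction. □

Let $N(s)$ be the largest number of stable assignments of $\mathcal J$ within distance $s$ of a single assignment.

**Lemma 7.** *If $\rho\le L$ is an integer with $2^\rho\ge4\Lambda^7$, then $N(2^{4\rho})\le2^{8q^2L}N(2^{2\rho})$.*

*Proof.* Let $H$ be the family of stable assignments within distance $2^{4\rho}$ of an assignment $c$. Choose $U\subseteq\mathcal J$ by including each job independently with probability $1/(2\Lambda^52^\rho)$. Call $x\in H$ *good* if

a) $U\cap E(x)=\emptyset$, and

b) every member of $H$ that agrees with $x$ on $U$ is within distance $2^{2\rho}$ of $x$.

By Lemma 6, a) fails with probability at most $1/2$. By (4), b) fails with probability at most
$$2^{2\Lambda^2}\exp\Bigl(-\frac{2^{2\rho}}{2\Lambda^52^\rho}\Bigr)\le(2/\mathrm e)^{2\Lambda^2}<\frac14.$$
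So we can fix $U$ such that at least $|H|/4$ members are good.

The restrictions of the good members to $U$ are stable, and are within distance $2^{4\rho}$ of the restriction of $c$. By a), none of them has a $\rho$-exchange. By Lemma 5 they form a family of dimension at most $d=\lfloor q^2L/\rho\rfloor$. Since $2qd\le2\Lambda^3\le2^\rho$, Lemma 4 bounds the number of distinct restrictions by
$$2^{2q^2L}(2^{5\rho})^d\le2^{7q^2L}.$$
By b), each restriction comes from at most $N(2^{2\rho})$ members of $H$. Hence $|H|\le4\cdot2^{7q^2L}N(2^{2\rho})$. □

**Theorem 1.** *Let $P,q\ge2$. A set of jobs with positive integer lengths summing to at most $P$ has at most $P^{O(q^2\log(q\log P))}$ stable assignments to $q$ periods.*

*Proof.* If $q>P$, there are at most $q^q\le2^{q^2}$ assignments in all. So let $q\le P$, and put $\rho_0=\lceil\log(4\Lambda^7)\rceil$. By Lemma 5 with $\rho=1$, we may apply Lemma 4 with $d=q^2L$. This gives
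$$N(2^{2\rho_0})\le2^{q^2L(2+3\rho_0)}.$$
Apply Lemma 7 with $\rho=\rho_0,2\rho_0,4\rho_0,\dots$ as long as $\rho\le L$. There are at most $\log L$ such steps, possibly none. After them the distance exceeds $2^L>n$, so every stable assignment is counted. Their number is therefore at most
$$2^{q^2L(2+3\rho_0+8\log L)}=2^{O(q^2L\log(qL))}.$$
Finally, $L\le2\log P$. □

## 5. Algorithms for $MCP^1_q$ and $DTP^1_q$

The sunflowers and the random sample occur only in the analysis. The algorithm needs nothing beyond the knapsack recursion.

**Lemma 8.** *Under the hypotheses of Theorem 1, all stable assignments can be listed in time $P^{O(q^2\log(q\log P))}$.*

*Proof.* To test an assignment for stability, compute for each period and each $t\le P$ the smallest and the largest weight of a subset of that period with length $t$. The knapsack recursion does this, and (3) can then be checked directly. The test takes $O((n+q^2)P)$ time.

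Given the stable assignments of the first $i-1$ jobs, extend each by job $i$ in all $q$ ways and keep the stable extensions. Since stability is inherited by restrictions, this lists all stable assignments of the first $i$ jobs. Theorem 1 bounds the size of every list, and there are $n\le P$ steps. □

**Theorem 2.** *For $P\ge2$, $MCP^1_q$ can be solved exactly in time $O(n)+P^{O(q^2\log(q\log P))}$.*

*Proof.* List the stable assignments and take a feasible one of least value. It is optimal by Observation 1 and Lemma 1. □

**Theorem 3.** *For $0<\varepsilon\le1/2$, a schedule for $MCP^1_q$ with makespan at most*
$$C^*_{\max}+\varepsilon u_q\le(1+\varepsilon)C^*_{\max}$$
*can be found deterministically in time $O(n\log n)+(1/\varepsilon)^{O(q^2\log(q\log(1/\varepsilon)))}$.*

*Proof.* Let $K=\lceil3/\varepsilon\rceil$. Call a job *short* if $p_j<u_q/K$, and *long* otherwise. The algorithm is as follows.

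1. Sort the short jobs by nondecreasing $a_j/p_j$. Cut this sequence into consecutive *bundles*, closing a bundle as soon as its length reaches $u_q/K$. Put the leftover jobs in period $q$. Each long job forms a bundle by itself.
2. Let $\mu=u_q/K^2$. Give each bundle $B$ the rounded length $p'_B=\lfloor\min\{p(B),u_q\}/\mu\rfloor$, an integer between $K$ and $K^2$.
3. For each rounded length, keep the $K$ bundles of least requirement, or all of them if there are fewer. Put the other bundles in period $q$.
4. Regard the kept bundles as jobs with lengths $p'_B$ and requirements $a(B)$, and list their stable assignments. Return a feasible one whose value (2), computed with the true lengths, is least.

The rounded lengths in Step 4 sum to at most $K^5$, so Lemma 8 gives the running time. To bound the error, we transform an optimal assignment $x^*$ into one on the list.

First we form the bundles. For $1\le\ell<q$, let $Y_\ell$ be the set of short jobs in $S_\ell(x^*)$. Let $F_\ell$ be the union of the longest initial run of short bundles with $p(F_\ell)\le p(Y_\ell)$. The sets $F_\ell$ are nested. A short bundle has length below $2u_q/K$, and the leftover has length below $u_q/K$. Hence $p(F_\ell)>p(Y_\ell)-2u_q/K$.

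If $F_\ell\neq\emptyset$, let $\theta$ be the largest ratio $a_j/p_j$ in it. Then
$$a(F_\ell\setminus Y_\ell)\le\theta\,p(F_\ell\setminus Y_\ell)\le\theta\,p(Y_\ell\setminus F_\ell)\le a(Y_\ell\setminus F_\ell).$$
So $a(F_\ell)\le a(Y_\ell)$ in all cases. Replacing every $Y_\ell$ by $F_\ell$ gives a feasible assignment that splits no bundle.

Next, order the bundles by period, and move all but the first $K$ to period $q$. Feasibility is preserved. A set $S_\ell$ that loses a bundle still contains $K$ bundles, so its length is still at least $u_q$. Each $S_\ell$ with $\ell<q$ now has at most $K$ bundles, so rounding loses at most $K\mu=u_q/K$ on it. The resulting assignment $x$ therefore satisfies
$$\mu\,p'(S_\ell(x))\ge\min\{u_q,\,p(S_\ell(x^*))\}-3u_q/K,\qquad0\le\ell<q. \tag{5}$$

Suppose $x$ uses a discarded bundle before period $q$. Then one of the $K$ kept bundles of the same rounded length is in period $q$, and we swap the two. When no discarded bundle remains before period $q$, apply Lemma 1 to the kept bundles with their rounded lengths. Both operations preserve feasibility and (5), and the final assignment $x$ is on the list.

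Since $p(S_\ell(x))\ge\mu\,p'(S_\ell(x))$ and $u_{\ell+1}\le u_q$, inequality (5) gives
$$u_{\ell+1}-p(S_\ell(x))\le\max\{0,\,u_{\ell+1}-p(S_\ell(x^*))\}+\varepsilon u_q.$$
The term with $\ell=0$ in (2) is zero, so $C(x)\le C(x^*)+\varepsilon u_q$. □

**Corollary 1.** *Within the same time bound, one can find a sequence for $DTP^1_q$ whose maximum tardiness exceeds the optimum by at most $\varepsilon(u_q-u_1)$. It is a $(1+\varepsilon)$-approximation for the shifted objective.*

*Proof.* Jobs that produce nothing can be put last and ignored. Reverse time as in [8]: let $u'_\ell=u_q-u_{q+1-\ell}$ and $b'_\ell=b_{q+1-\ell}$, and use these data in (1) and (2).

Given a feasible $x$, sequence the jobs by decreasing period. Shipment $q-\ell$ is then complete by time $P-p(S_\ell(x))$, so $T_{\max}\le\max\{0,C(x)-u_q\}$. Conversely, given a sequence, let $S_\ell$ be its longest final segment with production at most $b'_1+\dots+b'_\ell$. This defines a feasible $x$ with $T_{\max}=\max\{0,C(x)-u_q\}$.

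The proof of Theorem 3 uses only (1) and (2). It finds a feasible assignment whose value is within $\varepsilon u'_q=\varepsilon(u_q-u_1)$ of the minimum. □

Recall from [8] that an *FPTAS-reduction* obtains a $(1+\varepsilon)$-approximation for an instance $I$ of one problem from a $(1+\varepsilon')$-approximation for an instance of another. Its running time and $1/\varepsilon'$ are polynomial in $|I|$ and $1/\varepsilon$.

**Corollary 2.** *Fix $q$, and suppose that $\mathcal{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, where $N$ is the input length. Then $MCP^1_q$ with unary processing times and binary requirements is not NP-hard. Moreover, there is no FPTAS-reduction from the two-dimensional knapsack problem to $MCP^1_q$.*

*Proof.* The first claim follows from Theorem 2. The two-dimensional knapsack problem is NP-hard even with unit profits [14, Section 9.4]. For such instances with $n$ items, a $(1+1/(2n))$-approximation is optimal. An FPTAS-reduction followed by Theorem 3 would find one in time $N^{O(\log\log N)}$. □

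## 6. A reduction from constraint satisfaction to $MCP^1_q$

Only $O(q)$ sums occur in (1) and (2), so one might expect an exponent linear in $q$. We show that these sums can enforce $\Omega(q^2)$ arbitrary constraints. In this section $O_h(\cdot)$ hides factors that depend only on $h$.

Split $\{1,\dots,3h\}$ into three consecutive groups $A_1,A_2,A_3$ of size $h$. A *cell* is a triple $t=(i,j,k)\in A_1\times A_2\times A_3$, which we also regard as a set. A *line* is a pair $e$ of numbers from different groups. The $h$ cells containing $e$ *lie on* $e$.

In the *array problem*, each of the $3h^2$ lines has a list of allowed vectors. These are indexed by the cells on the line and have entries in $\{0,\dots,Z-1\}$. We must give each cell a value so that every line receives an allowed vector.

**Lemma 9.** *Suppose we are given $h^2$ constraints by their truth tables, each on at most $\lambda\ge1$ Boolean variables. In time $O_h(2^{6\lambda})$ we can construct an array problem with $Z\ge2$ and $Z^h=O_h(2^{4\lambda})$ that is solvable if and only if the constraints have a common solution.*

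*Proof.* Place one constraint on each line $\{i,j\}$ with $i\in A_1$ and $j\in A_2$. For every variable, order the constraints containing it, and join consecutive ones by a directed *link*. At most $\lambda$ links start, and at most $\lambda$ end, at each constraint.

Group the links into classes with the same start and end. Within each class, hand out the $h^2$ pairs $(j^*,k)\in A_2\times A_3$ cyclically. In a class of $r$ links, each pair is used at most $r/h^2+1$ times. A link from $\{i,j\}$ to $\{i',j'\}$ with pair $(j^*,k)$ receives four one-bit registers, stored in the cells
$$(i,j,k),\quad(i,j^*,k),\quad(i',j^*,k),\quad(i',j',k).$$

Consecutive registers lie on the lines $\{i,k\}$, $\{j^*,k\}$ and $\{i',k\}$, respectively, and these lines require them to be equal. A line carrying a constraint requires that some satisfying assignment of the constraint agree with the first register of every link starting there and the last register of every link ending there. Each register is compared with the variable of its link. These requirements can all be met exactly when the constraints have a common solution.

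It remains to count the registers in a cell. Its first registers belong to links with one given start and one of $h$ pairs, so there are at most $h(\lambda/h^2+h^2)$ of them. Its second registers belong to links with one of $h$ starts and one given pair, so there are at most $h\lambda/h^2+h^3$ of them. The third and fourth registers are counted symmetrically.

Thus $Z=2^{\lfloor4\lambda/h\rfloor+4h^3}$ suffices. The lists are found by trying all $Z^h$ vectors against all rows of the truth tables. □

We now turn an array problem with nonempty lists and $Z\ge2$ into an instance of $MCP^1_q$ with $q=3h$. The numbers $1,\dots,3h$ become the periods. Direct every line from a *tail* to a *head*, following the cycle $A_1\to A_2\to A_3\to A_1$, and number the lines by $\nu(e)=0,\dots,3h^2-1$. Put $\xi=hZ$. For a cell $t=(i,j,k)$ put
$$s(t)=i+j+k,\qquad\sigma_t=\xi^{q\,s(t)}(\xi^i+\xi^j+\xi^k).$$

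There is a job $J=(e,z)$ for every line $e$ and every vector $z$ on its list. Let $\tau(J)$ be the tail of $e$, and let
$$m(J)=q^{4\nu(e)},\qquad y(J)=\sum_{t\supset e}z_t\,\xi^{s(t)},\qquad v(J)=\sum_{t\supset e}z_t\,\sigma_t.$$
Define the scaling factors
$$K_1=1+y(\mathcal J),\quad K_2=K_1(1+m(\mathcal J)),\quad K_3=1+v(\mathcal J),\quad K_4=K_3(1+\tau(\mathcal J)).$$
The length and the requirement of $J$ are
$$p_J=K_2+K_1m(J)+y(J),\qquad a_J=K_4\,p_J+K_3\tau(J)+v(J).$$

An assignment is *regular* if, for every line, exactly one of its jobs is in the head and the others are in the tail. In a regular assignment, the number $n_\ell$ of jobs in period $\ell$ does not depend on which jobs go to the heads. Neither do the sums $m_\ell$ and $\tau_\ell$ of $m$ and $\tau$ over this period. Let $y_\ell$ and $v_\ell$ be the sums of $y$ and $v$ over all jobs with tail $\ell$. Put
$$P_\ell=K_2n_\ell+K_1m_\ell+y_\ell,\qquad u_\ell=\sum_{k<\ell}P_k,\qquad b_\ell=K_4P_\ell+K_3\tau_\ell+v_\ell.$$
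Then $\sum_\ell P_\ell=P$, and Assumption 1 holds.

**Lemma 10.** *The array problem is solvable if and only if $C^*_{\max}=P$.*

*Proof.* We use the following fact about digits: if $\sum_ic_iB^i=0$ for an integer $B\ge2$ and integers $|c_i|<B$, then all $c_i$ are zero. We write $X_\ell$ for the set of jobs in period $\ell$.

Consider a regular assignment, and let $z^e$ be the vector of the job that line $e$ has in its head. For a cell $t$ and $\ell\in t$, put $\delta_{\ell,t}=z^e_t-z^{e'}_t$, where $e\subset t$ has head $\ell$ and $e'\subset t$ has tail $\ell$. The vectors $z^e$ fit together into a solution exactly when all $\delta_{\ell,t}$ vanish. We have
$$\sum_{\ell\in t}\delta_{\ell,t}=0,\qquad y(X_\ell)-y_\ell=\sum_{t\ni\ell}\delta_{\ell,t}\,\xi^{s(t)},\qquad V_\ell:=v(X_\ell)-v_\ell=\sum_{t\ni\ell}\delta_{\ell,t}\,\sigma_t. \tag{6}$$
So a solution of the array problem gives an assignment with $p(X_\ell)=P_\ell$ and $a(X_\ell)=b_\ell$ for all $\ell$. It is feasible and has value $P$.

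Conversely, let $x$ be feasible with $C(x)=P$, and write $S_\ell=S_\ell(x)$. We proceed in three steps.

*Step 1: every period has the intended length.* For $\ell<q$, (2) gives $p(S_\ell)\ge u_{\ell+1}$. By (1) and the choice of $K_4$, we have $K_4\,p(S_\ell)<K_4(u_{\ell+1}+1)$. Hence $p(X_\ell)=P_\ell$ for all $\ell$. By the choice of $K_1$ and $K_2$,
$$|X_\ell|=n_\ell,\qquad m(X_\ell)=m_\ell,\qquad y(X_\ell)=y_\ell. \tag{7}$$
Inequality (1) now reads
$$K_3\tau(S_\ell)+v(S_\ell)\le\sum_{k\le\ell}(K_3\tau_k+v_k). \tag{8}$$

*Step 2: $x$ is regular.* Let $x^0$ be any regular assignment. By (8) and the choice of $K_3$, we have $\tau(S_\ell)\le\tau(S_\ell(x^0))$ for $\ell<q$. Therefore
$$\sum_Jx_J\tau(J)=q\,\tau(\mathcal J)-\sum_{\ell<q}\tau(S_\ell)\ge\sum_Jx^0_J\tau(J).$$
By (7), $\sum_Jx_J^2=\sum_J(x^0_J)^2$. It follows that
$$\sum_J(x_J-\tau(J))^2\le\sum_J(x^0_J-\tau(J))^2\le3h^2(q-1)^2<q^4/3.$$
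So fewer than $q^4/3$ jobs are away from their tails under $x$. The numbers of jobs that $x$ and $x^0$ put from a given line into a given period thus differ by less than $q^4$. The equation $m(X_\ell)=m_\ell$ and the digit fact with $B=q^4$ show that these numbers are equal.

*Step 3: all $\delta_{\ell,t}$ vanish.* At most $h$ cells contain $\ell$ and have a given sum $s$, and $|\delta_{\ell,t}|<Z$. So (6), (7) and the digit fact with $B=\xi$ give
$$\sum_{t\ni\ell,\ s(t)=s}\delta_{\ell,t}=0\qquad\text{for all }\ell\text{ and }s. \tag{9}$$
For $\ell\in t=(i,j,k)$ and $s=s(t)$ we have the identity
$$\xi^\ell\sigma_t=\xi^{qs}\bigl(\xi^{2\ell}-\xi^{s-\ell}\bigr)+\xi^{qs}\bigl(\xi^{i+j}+\xi^{i+k}+\xi^{j+k}\bigr).$$
The first term depends only on $\ell$ and $s$, and the second only on $t$. Multiply by $\delta_{\ell,t}$ and sum over all $t$ and $\ell\in t$. The first terms cancel by (9), and the second terms by the first equation in (6). Thus $\sum_\ell\xi^\ell V_\ell=0$. Since also $\sum_\ell V_\ell=0$, summation by parts gives
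$$\sum_{\ell=1}^{q-1}(\xi^{\ell+1}-\xi^\ell)(V_1+\dots+V_\ell)=0.$$
As $x$ is regular, (8) says that every partial sum $V_1+\dots+V_\ell$ is nonpositive. So all partial sums vanish, and $V_\ell=0$ for all $\ell$.

Finally, expand
$$0=V_\ell=\sum_{t\ni\ell}\ \sum_{k\in t}\delta_{\ell,t}\,\xi^{q\,s(t)+k}.$$
Different pairs $(s,k)$ with $1\le k\le q$ give different exponents $qs+k$. For $k=\ell$ the coefficient is zero by (9). For $k\ne\ell$, at most one cell contains $k$ and $\ell$ and has sum $s$, and the coefficient is $\delta_{\ell,t}$ for that cell. By the digit fact, all $\delta_{\ell,t}$ are zero. □

**Theorem 4.** *Fix $q\ge3$ and let $h=\lfloor q/3\rfloor$. Suppose we are given $h^2$ constraints by their truth tables, each on at most $\lambda\ge1$ Boolean variables. In time $O_h(2^{6\lambda})$ we can construct an instance of $MCP^1_q$ with $P=O_h(2^{40\lambda})$ such that $C^*_{\max}=P$ if and only if the constraints have a common solution.*

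*Proof.* Apply Lemma 9. If some list is empty, output a fixed instance in which idle time is unavoidable. Otherwise use Lemma 10. If $q>3h$, add $q-3h\le2$ empty supplies at dates from $\{1,2\}$. This is possible because $P_1\ge K_2>2$.

There are $n\le3h^2Z^h$ jobs, and $y(J)\le\xi^{6h+1}$ because $s(t)\le6h$. Hence
$$P=O_h(n^3\xi^{6h+1})=O_h(Z^{10h})=O_h(2^{40\lambda}).$$
Every number in the instance has $O_h(\lambda)$ bits, so the construction takes the stated time. □

**Corollary 3.** *Fix $q\ge3$ and $\alpha\ge1$, and let $h=\lfloor q/3\rfloor$. If $MCP^1_q$ has an approximation scheme with running time $O((|I|/\varepsilon)^\alpha)$, then 3-SAT with $M$ clauses can be solved in time $O(2^{138\alpha M/h^2})$. If ETH holds, it follows that $\alpha=\Omega(q^2)$.*

*Proof.* Split the clauses evenly into $h^2$ groups, and regard each group as one constraint on at most $\lambda=3\lceil M/h^2\rceil$ variables. Apply Theorem 4 and run the scheme with $\varepsilon=1/(2P)$. Since $C^*_{\max}$ is an integer, the returned makespan is below $P+1$ exactly when $C^*_{\max}=P$. As $|I|/\varepsilon=O_h(2^{46\lambda})$, the time bound follows.

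By the sparsification lemma [10], ETH implies that for some absolute constant $\beta>0$, 3-SAT cannot be solved in time $O(2^{\beta M})$. Then $\alpha\ge\beta h^2/138$. □

**Remark 1.** ETH has recently been challenged; see the discussion in [11]. Only the last sentence of Corollary 3 depends on it. Theorem 4 is unconditional and is not specific to 3-SAT. For example, it encodes any $\lfloor q/3\rfloor^2$ binary constraints over a domain of size $D\ge2$ with $P=O_h(D^{80})$.

## 7. Conclusions

For one material and any fixed number of dates, both scheduling problems have approximation schemes that miss being fully polynomial only by a factor of $\log\log(1/\varepsilon)$ in the exponent. The reason is that few assignments are stable under swaps of equal length.

The main open problem is whether this factor can be removed, already for $q=3$. It enters the proof of Theorem 1 twice: in the number of applications of Lemma 7, and in the bound for the initial distance. One may also ask whether the factor $\log q$ in the exponent is needed.

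## Appendix A

| Symbol | Meaning |
|---|---|
| $p_j,\ a_j,\ w_j$ | length, requirement and tie-broken weight of job $j$ |
| $u_\ell,\ b_\ell$ | date and quantity of supply (or shipment) $\ell$ |
| $P$ | total length (in Section 4, an upper bound on it) |
| $S_\ell(x),\ C(x)$ | jobs in the first $\ell$ periods, and value of assignment $x$ |
| $L,\ \Lambda$ | $\lceil\log(P+1)\rceil$ and $qL$ |
| $N(s)$ | largest number of stable assignments within distance $s$ of one assignment |
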